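# Componentwise Bounds and Invariant Sets Are Polynomially Tight for Stable Linear Systems with a Scalar Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

The componentwise method of Haimovich and Seron computes ultimate bounds and invariant sets from a freely chosen complex change of coordinates. We ask how far its best output can be from the exact answer. For every exponentially stable time-invariant linear system of order $n$ with a bounded scalar perturbation, we show that some change of coordinates yields an invariant set within a factor $(2n)^{O(1)}$ of the minimal one. The factor is independent of the eigenvalues, and no states are added. In the worst case the factor must be at least $n/2$, and it is exponential in $n$ if the transformed matrix is required to be triangular, as in the Jordan and Schur forms. For controllable systems, diagonal dominance with any ratio $\varepsilon\in(0,1)$ can be achieved at a cost $(2n)^{O(1/\varepsilon^2)}$, and the order of this exponent is optimal. The same coordinates then apply under sufficiently small switching and delayed-state-dependent terms acting through the perturbation channel.

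## 1 Introduction

A persistent perturbation prevents a stable system from settling at its equilibrium, and one then seeks invariant sets and ultimate bounds for the state. For linear systems a smallest invariant set exists, but in general it has no simple description. Practical methods therefore search within a family of simpler sets.

The componentwise method uses sets of the form $\{x:|V^{-1}x|\preceq p\}$, where $V$ is a complex square matrix. In [1], $V$ brings the system matrix to Jordan form. In [2], the method is extended to switching systems and $V$ becomes a design variable. Haimovich and Seron [3] admit perturbation bounds that depend on a delayed state, and propose a search over all invertible $V$. Their numerical example shows that the bounds vary considerably with $V$.

This raises a question that is already nontrivial without switching: *how good is the best $V$?* The method applies to every Hurwitz matrix, but this says nothing about the size of the bounds. Eigenvector coordinates degenerate when eigenvalues approach each other, and triangular coordinates discard cancellations among exponentially many paths.

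Several known results come close to the question. The Kreiss matrix theorem [4] provides a triangular form with controlled off-diagonal entries, with constants that depend on the dimension. Similarity to a diagonally dominant matrix is studied qualitatively in [5]. Banks et al. [6] obtain polynomially conditioned eigenvectors, but only after perturbing the matrix. Sharp similarity bounds for transient peaks of unforced systems are given in [7]. For forced systems, the usual alternative is an invariant ellipsoid [8], which can be arbitrarily conservative [9]. To our knowledge, no guarantee subexponential in the order was available for the componentwise method.

This paper makes two contributions. First, for a stable system with a scalar perturbation, a single $V$ gives bounds within a polynomial factor of the exact ones in all directions at once. Second, we give three lower bounds: a polynomial loss is unavoidable, triangular forms can lose exponentially, and our exponent has the correct dependence on the required diagonal dominance. The construction proves existence, and we do not compute the absolute constant in the exponent.

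Section 2 formulates the problem. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are collected in the appendix.

**Notation.** A prime denotes transposition, $\mathbf 1$ is the vector of ones, and $\mathbf i=\sqrt{-1}$. For matrices and state vectors, $|\cdot|$, $\max$, $\limsup$, $\preceq$ and $\prec$ act entrywise. The Metzler matrix $\mathcal M(B)$ has diagonal entries $\operatorname{Re}B_{jj}$ and off-diagonal entries $|B_{jk}|$.

## 2 Problem Formulation

### 2.1 Problem statement

We consider the systems of [3] with one perturbation channel:
$$\dot x(t)=A_{\sigma(t)}x(t)+hw(t),\qquad |w(t)|\le f'\max_{t-\bar\tau\le\tau\le t}|x(\tau)|+\bar w. \tag{1}$$
Here $x(t),h,f\in\mathbb R^n$, $f\succeq0$, $\bar w,\bar\tau\ge0$, and $\sigma$ switches arbitrarily among finitely many real matrices $A_i$. Our main concern is the basic case
$$\dot x=Ax+hw,\qquad |w|\le1,\qquad A\text{ Hurwitz}. \tag{2}$$

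Let $\mathcal R$ be the closure of the set reachable from the origin in (2). It is the smallest nonempty closed invariant set. Its support function
$$q(c)=\int_0^\infty|c'e^{At}h|\,dt,\qquad c\in\mathbb R^n,$$
is the exact ultimate bound on $|c'x|$. The problem is to compare $\mathcal R$ and $q$ with the best output of the componentwise method, uniformly over systems of order $n$.

### 2.2 Definitions and properties

For invertible $V\in\mathbb C^{n\times n}$, put
$$B=V^{-1}AV,\qquad b=V^{-1}h,\qquad a_j=-\operatorname{Re}B_{jj},\qquad \Lambda=\mathcal M(B).$$

**Definition 1.** $V$ is *admissible* if $\Lambda$ is Hurwitz. In that case, let
$$p=-\Lambda^{-1}|b|,\qquad \mathcal S_V=\{x\in\mathbb R^n:|V^{-1}x|\preceq p\},\qquad \beta_V(c)=|c'V|\,p .$$

We also write $T_c(s)=c'(sI-A)^{-1}h$ and $\mu(c)=\sup_{\omega\in\mathbb R}|T_c(\mathbf i\omega)|$.

**Lemma 1.**

(a) A Metzler matrix $\Lambda$ with $\Lambda\mathbf 1\prec0$ is Hurwitz. A Metzler Hurwitz matrix has negative diagonal entries and satisfies $-\Lambda^{-1}\succeq0$.

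(b) $\mu(c)\le q(c)\le2n\,\mu(c)$.

For (a) see [10, Ch. 6], and for (b) see [11, Ch. 4].

## 3 Main Results

We first recall the componentwise method. We then state the tightness result, its consequence for (1), and the lower bounds.

### 3.1 Previous results

**Theorem 1** (special case of [3, Theorem 7 and Lemma 2]). *Suppose that*
$$\bar\Lambda=\max_i\mathcal M(V^{-1}A_iV)+|b|\,f'|V|$$
*is Hurwitz, and let $\bar p=-\bar\Lambda^{-1}|b|\bar w$. Every solution of (1) satisfies $\limsup_{t\to\infty}|V^{-1}x(t)|\preceq\bar p$. If $|V^{-1}x(t)|\preceq\bar p$ on $[-\bar\tau,0]$, then this holds for all $t\ge0$.*

Thus, for (2) and admissible $V$, the set $\mathcal S_V$ is invariant, $\mathcal R\subseteq\mathcal S_V$, and $q\le\beta_V$.

### 3.2 Polynomially tight bounds

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $A\in\mathbb R^{n\times n}$ be Hurwitz, let $(A,h)$ be controllable, and let $0<\varepsilon<1$. Put $\gamma=(2n)^{K/\varepsilon^2}$. Then there is an invertible $V\in\mathbb C^{n\times n}$ such that*
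$$a_j>0,\qquad \sum_{k\ne j}|B_{jk}|+|b_j|\le\varepsilon a_j\qquad(j=1,\dots,n), \tag{3}$$
$$|c'V|\preceq\gamma\,\mu(c)\,\mathbf 1'\qquad\text{for all }c\in\mathbb R^n. \tag{4}$$

In what follows, $\kappa_n=n(2n)^{4K}$.

**Corollary 3 (Tightness).** *For every system (2), controllable or not, there is an admissible $V$ such that*
$$q(c)\le\beta_V(c)\le\kappa_n\,q(c)\quad\text{for all }c\in\mathbb R^n,\qquad\qquad \mathcal R\subseteq\mathcal S_V\subseteq\kappa_n\mathcal R .$$

Inequality (3) makes the unit polydisc invariant in the new coordinates, and (4) says that this polydisc is not much larger than $\mathcal R$. No assumption is made on the multiplicity, separation, damping or magnitude of the eigenvalues.

The proof represents states by functions on the left half-plane, on which $A$ acts as multiplication by $s$. A basis of sharply localized functions makes $A$ nearly diagonal. Many such functions cannot be localized at the same point, so clustered eigenvalues must first be spread out. The cost is the exponential of a potential, and in hyperbolic geometry this potential grows only logarithmically with $n$.

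**Remark 1 (Several channels).** Consider $\dot x=Ax+\sum_lh_lw_l$ with $|w_l|\le\bar w_l$. The exact ultimate bound on $|c'x|$ is the sum of those of the individual channels. Applying Corollary 3 to each channel and adding the results therefore also loses at most $\kappa_n$. This uses one matrix $V$ per channel.

### 3.3 Switching and delayed-state-dependent perturbations

**Corollary 4.** *Consider (1) with $A_i=A+hc_i'$, where $A$ is Hurwitz and $(A,h)$ is controllable. Let $e_l$ be the coordinate vectors, and suppose that*
$$\rho=\max_i\mu(c_i)+\sum_{l=1}^nf_l\,\mu(e_l)<1/\kappa_n .$$
*Then the matrix $V$ of Theorem 2 with $\varepsilon=1/2$ satisfies the hypothesis of Theorem 1. For every $c$ and every $\bar\tau$,*
$$\limsup_{t\to\infty}|c'x(t)|\le|c'V|\,\bar p\le\frac{\kappa_n\,\mu(c)}{1-\kappa_n\rho}\,\bar w .$$

The matrix $V$ depends only on $(A,h)$, and the number of subsystems plays no role. Recall that the two matrices $A\pm hc'$ have a common quadratic Lyapunov function exactly when $\mu(c)<1$ [12]. Hence, if each pair $A\pm hc_i'$ has one, the componentwise method applies to the whole family $A\pm\kappa_n^{-1}hc_i'$.

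### 3.4 Lower bounds

**Theorem 5.** *In parts (b) and (c), let $(A,h,c)$ be a minimal realization of*
$$T_c(s)=\Big(\frac{s-1}{s+1}\Big)^n-1. \tag{5}$$

(a) *Arbitrary coordinates. The supremum of $\inf_V\beta_V(c)/q(c)$, over systems (2) of order $n$ and vectors $c$ with $q(c)>0$, is at least $\lceil n/2\rceil$. The infimum is over admissible $V$.*

(b) *Triangular coordinates. If $V^{-1}AV$ is triangular, then $\beta_V(c)\ge3^n-1$, whereas $q(c)\le4n$.*

(c) *Order of the exponent. If $0<\varepsilon\le1/10$ and $V$ satisfies (3) and (4) for some number $\gamma$, then*
$$4n\gamma\ge\min\big\{n^{1/(136\varepsilon^2)},\ e^{\sqrt n/6}\big\}.$$

By part (a) and Corollary 3, the worst-case loss of the optimized method is $n^{\Theta(1)}$. By part (b), the unrestricted choice of $V$ allowed in [3] can be exponentially better than any Jordan or Schur form, however scaled. Part (c) shows that the exponent in Theorem 2 cannot be replaced by one of order $o(\varepsilon^{-2})$.

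## 4 Examples

### 4.1 Improving on every triangular form

For $n=2$, the function (5) is realized by
$$A=\begin{bmatrix}-1&0\\1&-1\end{bmatrix},\qquad h=\begin{bmatrix}1\\0\end{bmatrix},\qquad c=\begin{bmatrix}-4\\4\end{bmatrix},$$
and $q(c)=8/e$. The choice $V=I$ gives $\beta_V(c)=8$, which is optimal among triangular forms by Theorem 5(b). However,
$$V^{-1}=\begin{bmatrix}3&1\\-1&1\end{bmatrix}\quad\text{gives}\quad B=\frac14\begin{bmatrix}-3&-1\\1&-5\end{bmatrix},\quad p=\frac17\begin{bmatrix}32\\12\end{bmatrix},\quad c'V=\begin{bmatrix}0&4\end{bmatrix},$$
so that $\beta_V(c)=48/7<8$. The diagonal entries have moved away from the double eigenvalue, which is the spreading described in Section 3.2.

### 4.2 Comparison with a quadratic Lyapunov function

Let $A=\operatorname{diag}(-1,-L)$ and $h=[1,L]'$ with $L>1$. The choice $V=I$ gives the exact bounds $|x_1|,|x_2|\le1$. The condition of [8] for invariance of $\{x:x'Q^{-1}x\le1\}$ is that
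$$AQ+QA'+\alpha Q+\alpha^{-1}hh'$$
be negative semidefinite for some $\alpha>0$. The first diagonal entry forces $\alpha<2$, and the second then forces $Q_{22}\ge L/4$. The resulting bound on $|x_2|$ is at least $\sqrt L/2$. Thus this method has no analogue of Corollary 3, even for $n=2$ (cf. [9]).

## 5 Conclusions

For stable linear systems with a scalar perturbation, the optimized componentwise method is exact up to a polynomial factor in the order. In the worst case, attaining such a factor requires coordinates that are not triangular. Three problems remain open: finding the best exponent, computing a suitable $V$ efficiently, and deciding whether one $V$ can serve arbitrarily many channels with polynomial loss.

## A Proofs

### A.1 Preliminary lemmas

The construction uses several classical ideas. Equation (8) is the vortex equation of Witten and Taubes [13, 14], and (12) is a variant of its linearization. Estimate (10) is of Hörmander's type [15], and Lemma 3 is a Combes–Thomas argument [16]. Lemma 4 adds peak functions in the manner of Donaldson [17]. The use of two weights of opposite curvature is suggested by the theory of localized Wannier functions [18]. We prove the versions that we need.

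Let $\mathbb H=\{s:\operatorname{Re}s<0\}$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$ with multiplicity, and put
$$\Theta(s)=\prod_{j=1}^n\frac{s-\lambda_j}{s+\bar\lambda_j}.$$
Fix $0<\delta\le\delta_0$, where $\delta_0\le1/64$ is an absolute constant determined in Lemma 4. The letter $C$ denotes absolute constants. In particular, they do not depend on $n$, $A$ or $\delta$. Planar integrals and the $L^2$ norm $\|\cdot\|$ refer to Lebesgue measure. For vector-valued functions on $\mathbb H$, $|\cdot|$ is the pointwise Euclidean norm.

Put $\ell(s)=\delta|\operatorname{Re}s|$, and let $d$ be the distance with length element $|ds|/\ell$. This is the complete hyperbolic metric divided by $\delta$, and the word *ball* refers to $d$. Writing $d=d(s,s_0)$, integration along a geodesic gives
$$\ell(s)\le\ell(s_0)e^{\delta d},\qquad |s-s_0|\le\ell(s_0)\,d\,e^{\delta d}\le C\ell(s_0)e^{d/16}. \tag{6}$$
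A circle of radius $t$ has length $2\pi\delta^{-1}\sinh\delta t$, which lies between $2\pi t$ and $2\pi te^{\delta t}$. Hence $\int\ell^{-2}\ge\pi$ over any unit ball, and
$$\int_{\mathbb H} e^{-d/32}\ell^{-2}\le C,\qquad \int_{\mathbb H} e^{-d/4}\le C\ell(s_0)^2. \tag{7}$$

**Lemma 2.** *There is a smooth real function $G$ on $\mathbb H$ such that, with $\phi=\Theta e^G$ and $\Gamma=e\,(1+n/2)^{1/\delta^2}$,*
$$-\ell^2\Delta G=1-|\phi|^2,\qquad |\phi|\le1,\qquad 1\le e^G\le\Gamma. \tag{8}$$

*Proof.* Let $D$ be a ball containing all $\lambda_j$. It is a Euclidean disc, and we let $\Theta_D$ be its Blaschke product with these zeros. Consider
$$-\ell^2\Delta G_D=1-|\Theta_D|^2e^{2G_D},\qquad G_D|_{\partial D}=0.$$
Zero is a subsolution. The solution of $-\ell^2\Delta\bar G=1$ with zero boundary values is a supersolution. So a smooth solution $G_D\ge0$ exists.

The function $G_D+\log|\Theta_D|$ vanishes on $\partial D$ and has positive Laplacian wherever it is positive. It is therefore nonpositive, and its outward normal derivative is nonnegative. Consequently $m=-\Delta G_D/2\pi$ satisfies $0\le m\le(2\pi\ell^2)^{-1}$ and $\int_Dm\le n$.

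Let $g(s)=\log|(s+\bar s_0)/(s-s_0)|$ be the Green function of $\mathbb H$, which dominates that of $D$. The integral of $(2\pi\ell^2)^{-1}$ over $\{g>t\}$ is $2\delta^{-2}/(e^{2t}-1)$. Using $g\le1/n+(g-1/n)_+$, we obtain
$$G_D(s_0)\le\int_Dg\,m\le1+\int_{1/n}^\infty\frac{2\delta^{-2}\,dt}{e^{2t}-1}=1+\delta^{-2}\log\frac1{1-e^{-2/n}}\le\log\Gamma .$$

Now let $D$ exhaust $\mathbb H$. Then $|\Theta_D|\to|\Theta|$ locally uniformly. By interior elliptic estimates, a subsequence of $G_D$ converges to a smooth solution of (8). ∎

Since $|\phi|\ge|\Theta|$, the set $\{|\phi|\le t\}$ is compact for each $t<1$. We record two further consequences of (8).

*Local form.* Let $D(s_0,r)=\{s:|\zeta|<r\}$, where $\zeta=(s-s_0)/\ell(s_0)$ and $\delta r\le1/5$. On this disc, $4/5\le\ell/\ell(s_0)\le6/5$. Write $G=G_1+\operatorname{Re}H$, with $H$ holomorphic and $G_1=0$ on the boundary. Since $0\le-\Delta_\zeta G_1\le2$,
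$$0\le G_1\le(r^2-|\zeta|^2)/2. \tag{9}$$
Wherever a function $e^{-G}S$ is holomorphic, $|S|$ is $e^{G_1}$ times the modulus of a holomorphic function.

Take $r=1$ and $S=\phi$. Cauchy's estimate and the bound $|\nabla_\zeta G_1(0)|\le C$ give $\ell\,\big|\nabla|\phi|\big|\le C$. Hence there is an absolute $r_0\in(0,1]$ such that $|\phi(s_0)|\le2/3$ implies $|\phi|<3/4$ on $D(s_0,r_0)$.

*Coercivity.* Put $\bar\partial_t=e^{-tG}\,\bar\partial\,e^{tG}$, with formal adjoint $\bar\partial_t^*$. The commutator $[\bar\partial_t^*,\bar\partial_t]$ equals $-t\Delta G/2$. So for $t>0$ and $y\in C_c^\infty(\mathbb H)$,
$$\min\big\{\|\bar\partial_t(\ell y)\|^2,\ \|\bar\partial_{-t}^*(\ell y)\|^2\big\}\ge\frac t2\int(1-|\phi|^2)|y|^2. \tag{10}$$

A *weight* is a real function $\chi$ that is $\frac18$-Lipschitz for $d$. Put $\|z\|_\chi=\|e^\chi z\|$. An operator $L$ on $L^2$ is *local with constant $k$* if $\|Lz\|_\chi\le k\|z\|_\chi$ for all $z\in L^2$ and all weights. It suffices to check bounded weights: truncation from below is removed by dominated convergence, and truncation from above by monotone convergence.

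**Lemma 3.** *Let $E$ be the $L^2$ closure of a first-order matrix differential operator on $C_c^\infty(\mathbb H)$, with smooth leading coefficients and locally bounded remaining coefficients. Suppose that, for real locally Lipschitz $\eta$ and test functions $y$,*
$$\|Ey\|\ge\tfrac13\|y\|,\qquad |E(\eta y)-\eta Ey|\le\tfrac12\ell|\nabla\eta|\,|y|. \tag{11}$$
*Then $E^*$ has a right inverse that is local with constant $8$. The orthogonal projection onto $\ker E^*$ is local with constant $4$.*

*Proof.* Given $g_1,g_2\in L^2$, the Riesz theorem gives a unique $z=Ey$ such that
$$\langle z,E\tilde y\rangle=\langle g_1,\tilde y\rangle+\langle g_2,E\tilde y\rangle\qquad\text{for all }\tilde y\in\operatorname{dom}E .$$
For $g_2=0$, the map $g_1\mapsto z$ is a right inverse of $E^*$. For $g_1=0$, the map $g_2\mapsto g_2-z$ is the projection.

Let $\chi$ be a bounded weight. By (11) and mollification, multiplication by $e^\chi$ preserves $\operatorname{dom}E$. Applying (11) to $e^\chi y$ gives $\frac13\|y\|_\chi\le\|z\|_\chi+\frac1{16}\|y\|_\chi$, so $\|y\|_\chi\le4\|z\|_\chi$.

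Take $\tilde y=e^{2\chi}y$. Then $E\tilde y=e^{2\chi}(z+z_1)$ with $\|z_1\|_\chi\le\frac18\|y\|_\chi\le\frac12\|z\|_\chi$. Therefore
$$\tfrac12\|z\|_\chi^2\le4\|g_1\|_\chi\|z\|_\chi+\tfrac32\|g_2\|_\chi\|z\|_\chi ,$$
that is, $\|z\|_\chi\le8\|g_1\|_\chi+3\|g_2\|_\chi$. ∎

The next lemma spreads the zeros of $\Theta$ by a perturbation that is small relative to $e^{-G}$.

**Lemma 4.** *There is an absolute integer $N_0\geq1$ and, if $\delta_0$ is small enough, a smooth function $F$ on $\mathbb H$ with the following properties.*

(i) *$F=\Theta$ outside a compact set, and $|F-\Theta|e^G\le1/64$.*

(ii) *$\bar\partial F=\alpha F$, where $\alpha$ is smooth, vanishes near the zeros of $F$, and satisfies $\ell|\alpha|\le1/64$.*

(iii) *The zero set $Z$ of $F$ is finite, each unit ball contains at most $N_0$ zeros counted with multiplicity, and*
$$|F|e^G\ge C^{-1}\min\{1,d(\cdot,Z)\}^{N_0}.$$

*Proof.* Let $r\ge20$ be an absolute constant, fixed in Step 2, and take $\delta_0=1/(30r)$. The constants in Steps 1 and 2 do not depend on $r$.

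*Step 1: peaks.* Call $D(s_0,r)$ *deep* if $|\phi|\le1/2$ on it. Choose a maximal disjoint family of deep discs. The family is finite, and may be empty.

On a chosen disc, $-\Delta_\zeta G_1\ge1/2$, so $\max G_1\ge r^2/8>2r$. By (9), the maximum is attained at a point $s_*$ with $|\zeta|<r-2$. On this disc define
$$S_0=\tau\,\eta\,e^{G-H-G_1(s_*)}.$$
Here $\eta$ is a smooth cutoff with values in $[0,1]$, compactly supported in the disc, equal to $1$ for $|\zeta|\le r-1$, and with $|\nabla_\zeta\eta|\le C$. The unimodular constant $\tau$ is chosen so that $S_0(s_*)\overline{\phi(s_*)}\ge0$. Set $S_0=0$ off the chosen discs.

Then $|S_0|\le1=|S_0(s_*)|$. Since $G_1\le r$ where $\nabla\eta\neq0$,
$$|\ell\,\bar\partial_{-1}S_0|\le C\epsilon_r,\qquad \epsilon_r=e^{r-r^2/8}.$$

*Step 2: correction.* Let $\psi$ be the indicator of $\{|\phi|\ge3/4\}$, and put $Ey=(\bar\partial_{-1}^*(\ell y),\psi y)$. By (10), $\|Ey\|^2\ge\frac7{32}\|y\|^2$, and (11) holds. Lemma 3 gives $S_1,S_2\in L^2$ with
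$$\ell\,\bar\partial_{-1}S_1+\psi S_2=\ell\,\bar\partial_{-1}S_0 .$$
Using the weight $-d(\cdot,s_0)/8$ and (7), we get $\|S_1\|_{L^2(D(s_0,1))}\le C\epsilon_r\ell(s_0)$ for every $s_0$.

Put $S=S_0-S_1$. Then $e^{-G}S$ is holomorphic on $\{|\phi|<3/4\}$. The local form and the mean value inequality on $D(s_0,r_0)$ give $|S|\le C$ on $\{|\phi|\le2/3\}$. Likewise, $e^{-G}S_1$ is holomorphic on $D(s_*,1/2)$, so $|S_1(s_*)|\le C\epsilon_r$. Fix $r$ so that this is at most $1/2$.

*Step 3: definition of $F$.* Let $\varrho:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[2/3,1]$. Put
$$F=\Theta+\epsilon_0\,\varrho(|\phi|)\,e^{-G}S .$$
Both $|F-\Theta|e^G$ and $\ell|\bar\partial F|e^G$ are at most $C\epsilon_0$, and $\bar\partial F$ is supported in $\{|\phi|\ge1/2\}$. For a small absolute $\epsilon_0\in(0,1/2)$, we have $|F|e^G\ge1/4$ on $\{|\phi|\ge1/3\}$, and (i) and (ii) follow. The choice of $\tau$ gives $|F|e^G\ge\epsilon_0/2$ at each $s_*$.

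*Step 4: zeros.* For any $s_0$, the disc $D(s_0,r)$ either is not deep or meets a chosen disc. In the second case the chosen disc lies in $D(s_0,4r)$. In both cases, $D(s_0,4r)$ contains a point where $|F|e^G\ge\epsilon_0/2$.

On $D(s_0,6r)$, the Cauchy transform solves $\bar\partial k=\alpha$ with $|k|\le C$. With $H$ from the local form on this disc, $P=Fe^{H-k}$ is holomorphic, and $|P|$ is comparable to $|F|e^G$ with absolute constants. Thus $|P|\le C$ on $|\zeta|<6r$, and $|P|\ge1/C$ at some point of $|\zeta|\le4r$.

By Jensen's formula, $P$ has at most $N_0$ zeros $\zeta_i$ in $|\zeta|\le5r$, with $N_0$ absolute. The quotient $P/\prod_i(\zeta-\zeta_i)$ is bounded by $C$, by the maximum principle. It has no zeros in $|\zeta|<5r$ and has modulus at least $1/C$ at the same point as before. Harnack's inequality gives $|P(s_0)|\ge C^{-1}\prod_i|\zeta_i|$.

Finally, $|\zeta_i|\ge\frac45d(s_0,Z)$, the unit ball about $s_0$ lies in $D(s_0,2)$, and $Z$ lies in a compact set. This proves (iii). ∎

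In the following definitions and in Lemma 5, $F$ denotes either the function just constructed or $\Theta$ itself, with $\alpha=0$. Put $\phi_F=Fe^G$ and
$$\mathsf d_0y=\big(\phi_Fy,\ \ell(\bar\partial_{1/2}+\alpha)y\big),\qquad \mathsf d_1(U,W)=\ell\,\bar\partial_{-1/2}U-\phi_FW. \tag{12}$$
Since $\bar\partial F=\alpha F$, we have $\mathsf d_1\mathsf d_0=0$. A *cocycle* is a pair $z=(U,W)\in L^2$ with $\mathsf d_1z=0$ in distributions. Equivalently,
$$\bar\partial u=Fv,\qquad\text{where}\quad u=e^{-G/2}U,\quad v=e^{G/2}W/\ell .$$
A *coboundary* is a pair $\mathsf d_0y$ with $y\in L^2$ and $\mathsf d_0y\in L^2$.

Let $\mathcal Q_F$ be the direct sum, over the zeros of $F$, of the spaces of holomorphic germs modulo $F$. Given a cocycle, solve $\bar\partial k=v$ near each zero, with $k$ locally square integrable. Then $u-Fk$ is holomorphic, and its class does not depend on $k$. This defines an element $Jz\in\mathcal Q_F$.

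For a compactly supported Lipschitz function $\eta$ that is constant near each zero, put
$$L_\eta(U,W)=\big(\eta U,\ \eta W+\ell(\bar\partial\eta)U/\phi_F\big). \tag{13}$$
This is a cocycle whenever $z=(U,W)$ is square integrable and satisfies $\mathsf d_1z=0$ near the support of $\eta$. Moreover, $JL_\eta z=\eta Jz$.

**Lemma 5.** *The operator $E_F(y_1,y_0)=\mathsf d_1^*y_1+\mathsf d_0y_0$ satisfies (11). Let $\mathcal K_F=\ker E_F^*$, with orthogonal projection $\Pi_F$. The kernel of $J$ consists of the coboundaries, $J:\mathcal K_F\to\mathcal Q_F$ is bijective, and $J\Pi_Fz=Jz$ for every cocycle $z$.*

*Proof.* By Lemma 4(i), $|\phi_F|^2\ge|\phi|^2-1/32$. Hence $\frac14(1-|\phi|^2)+|\phi_F|^2\ge\frac7{32}$. From (10) and $|\bar\partial\ell|=\delta/2$, we get
$$\|\mathsf d_1^*y\|\ge\sqrt{7/32}\,\|y\|,\qquad \|\mathsf d_0y\|\ge\big(\sqrt{7/32}-\delta/2-1/64\big)\|y\|\ge\tfrac13\|y\|$$
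for test functions $y$. The two ranges are orthogonal, so the first part of (11) holds. The commutator with $\eta$ is $(-\ell\,\partial\eta\,y_1,\ \ell\,\bar\partial\eta\,y_0)$, which gives the second part.

The coboundaries form the closure of $\mathsf d_0C_c^\infty$. One inclusion follows from the lower bound on $\mathsf d_0$. The other follows by mollification after applying cutoffs with $\sup\ell|\nabla\eta|\to0$, which exist because $d$ is complete. Thus $\mathcal K_F$ is the orthogonal complement of the coboundaries within the cocycles. It remains to identify $\ker J$ and to show that $J$ is onto.

If $z=\mathsf d_0y$, we may take $k=e^{G/2}y$ near each zero, so $Jz=0$. Conversely, let $Jz=0$. Then $u/F-k$ is holomorphic near each zero. Since $|\phi_F|$ is bounded below away from the zeros, $y=U/\phi_F$ lies in $L^2$. The equality $\mathsf d_0y=z$ holds near the zeros because $\bar\partial(u/F)=v$ there, and elsewhere because $\mathsf d_1z=0$.

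Finally, a germ $g$ at a zero is the class of $L_\eta(e^{G/2}g,0)$, for a small cutoff $\eta$ about that zero. ∎

**Lemma 6.** *There are points $s_1,\dots,s_n\in\mathbb H$, at most $N_0$ in any unit ball counting repetitions, and a basis $z_1,\dots,z_n$ of $\mathcal K_\Theta$ with the following property. Put $d_j=d(\cdot,s_j)$, and write $Jz=\sum_j\nu_j(z)Jz_j$ for each cocycle $z$ associated with $\Theta$. Then*
$$\|z_j\|_{d_j/8}\le C,\qquad |\nu_j(z)|\le C\|z\|_{-d_j/8}. \tag{14}$$

*Proof.* We first construct such a basis for the function $F$ of Lemma 4. Let $r_1=1/(4N_0)$, and let $\Omega$ range over the connected components of the union of the open balls of radius $r_1$ about the zeros.

Each $\Omega$ contains at most $N_0$ zeros. Otherwise a connected collection of at most $N_0+1$ of these balls would place more than $N_0$ zeros in one unit ball. In particular, $\Omega$ has diameter at most $1$.

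Let $L_\Omega$ be the operator (13) with
$$\eta=\min\{1,(2-3d(\cdot,Z\cap\Omega)/r_1)_+\}.$$
By Lemma 4(iii), $|\phi_F|\ge1/C$ on the support of $\nabla\eta$. Hence $|L_\Omega z|\le C\,1_\Omega|z|$.

By Lemma 5, the operators $P_\Omega=\Pi_FL_\Omega$ on $\mathcal K_F$ correspond to the projections of $\mathcal Q_F$ onto the summands at zeros in $\Omega$. Choose an orthonormal basis of each $P_\Omega\mathcal K_F$. Label its elements $\tilde z_j$ by the zeros $s_j\in\Omega$, repeated according to multiplicity. Together these elements form a basis of $\mathcal K_F$.

Since $\tilde z_j=\Pi_FL_\Omega\tilde z_j$ and $\Pi_F$ is local, $\|\tilde z_j\|_{d_j/8}\le C$. The $j$th coordinate of $z\in\mathcal K_F$ is $\tilde\nu_j(z)=\langle P_\Omega z,\tilde z_j\rangle$, and
$$|\tilde\nu_j(z)|\le C\|1_\Omega z\|\le C\|z\|_{-d_j/8}.$$

We now transfer this basis to $\Theta$. By Lemma 4(i) and (ii), $E_F^*=E_\Theta^*+M$, where $M$ is multiplication by a matrix function of norm at most $1/32$. Let $R$ be the right inverse of $E_\Theta^*$ given by Lemma 3, and put $X=I+RM$. Then $E_F^*=E_\Theta^*X$.

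Since $RM$ is local with constant $1/4$, the Neumann series shows that $X$ is invertible and that $X$ and $X^{-1}$ are local with constant $2$. So $X$ maps $\mathcal K_F$ onto $\mathcal K_\Theta$, which has dimension $n$ by Lemma 5. Put $z_j=X\tilde z_j$. Then $\nu_j=\tilde\nu_jX^{-1}\Pi_\Theta$, and (14) follows. ∎

### A.2 Proof of Theorem 2

All cocycles in this proof refer to $\Theta$. By controllability, $g\mapsto g(A)h$ is an isomorphism from $\mathcal Q_\Theta$ onto $\mathbb C^n$. It takes multiplication by $s$ to $A$, and the constant $1$ to $h$. Let $V$ have columns $V_j=(Jz_j)(A)h$. Then $V$ is invertible.

*The matrix $B$.* By (6) and (14), $(s-s_k)z_k$ lies in $L^2$. It is a cocycle of class $(s-s_k)Jz_k$. Hence
$$B_{jk}-s_kI_{jk}=\nu_j\big((s-s_k)z_k\big).$$
The triangle inequality gives $-d_j/8+d_k/16\le-d(s_j,s_k)/16+d_k/8$. Using (6) and (14) again,
$$|B_{jk}-s_kI_{jk}|\le C\ell(s_k)e^{-d(s_j,s_k)/16}\le C\ell(s_j)e^{-d(s_j,s_k)/32}.$$
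The unit balls about the $s_k$ overlap at most $N_0$ times. So (7) gives $\sum_ke^{-d(s_j,s_k)/32}\le C$, and
$$|B_{jj}-s_j|+\sum_{k\ne j}|B_{jk}|\le C_1\delta\,|\operatorname{Re}s_j|$$
with $C_1$ absolute. Choose $\delta=\varepsilon\min\{\delta_0,1/(4C_1)\}$. Then
$$a_j\ge\tfrac12|\operatorname{Re}s_j|>0,\qquad \sum_{k\ne j}|B_{jk}|\le\tfrac12\varepsilon a_j. \tag{15}$$

*The vector $b$.* Fix a compactly supported cutoff $\eta$ with values in $[0,1]$, equal to $1$ on $\{|\phi|\le1/2\}$, and with $\ell|\nabla\eta|\le1$. Then $|L_\eta z|\le2|z|$. The cocycle $L_\eta(e^{G/2},0)$ has class $1$ and is pointwise bounded by $2\Gamma^{1/2}$. By (14), (7) and (15),
$$|b_j|\le C\Gamma^{1/2}\ell(s_j)\le C_2\Gamma^{1/2}\varepsilon a_j. \tag{16}$$

*The outputs.* The rational function $\Theta T_c$ has no poles in the closed left half-plane and vanishes at infinity. Hence $|\Theta T_c|\le\mu(c)$ on $\mathbb H$. We claim that every compactly supported cocycle satisfies
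$$c'(Jz)(A)h=-\frac1\pi\int\Theta T_c\,v. \tag{17}$$

First let $z=L_\eta(e^{G/2}g,0)$, with $g$ a polynomial. Then $v=g\,\bar\partial\eta/\Theta$. By the Cauchy–Pompeiu formula, the right side of (17) is the sum of the residues of $gT_c$, which is $c'g(A)h$.

Every class contains a polynomial. So, by Lemma 5, any compactly supported cocycle differs from one of this form by some $\mathsf d_0y$, and $y$ has compact support. For this difference, $v=\bar\partial(e^{G/2}y)$ and both sides of (17) vanish. This proves the claim.

Apply (17) to $L_\eta z_j$, which has class $Jz_j$. The Cauchy–Schwarz inequality, (14) and (7) give
$$|c'V_j|\le C\Gamma^{1/2}\mu(c)\int\frac{|z_j|}{\ell}\le C\Gamma^{1/2}\mu(c). \tag{18}$$

Finally, multiply $V$ by $2C_2\Gamma^{1/2}$. This leaves $B$ unchanged, and (15) and (16) give (3). Estimate (18) gives (4) with $C\Gamma$ in place of $\gamma$. Since $\delta/\varepsilon$ is absolute, $C\Gamma\le(2n)^{K/\varepsilon^2}$ for an absolute $K$. ∎

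### A.3 Proof of Corollary 3

Suppose first that $(A,h)$ is controllable, and apply Theorem 2 with $\varepsilon=1/2$, so that $n\gamma=\kappa_n$. By (3),
$$\Lambda\mathbf 1+|b|\prec0. \tag{19}$$
By Lemma 1, $V$ is admissible and $p\preceq\mathbf 1$. Then (4) gives $\beta_V(c)\le\kappa_n\mu(c)\le\kappa_nq(c)$.

In general, apply this construction on the reachable subspace, if it is nonzero. Complete the basis so that the map induced by $A$ on the quotient is triangular. Then $\Lambda$ is block upper triangular with Hurwitz diagonal blocks. The added components of $b$ and $p$ vanish, so the same estimate holds.

In both cases the support function of $\mathcal S_V$ is at most $\beta_V\le\kappa_nq$. Since $\mathcal R$ is closed and convex, $\mathcal S_V\subseteq\kappa_n\mathcal R$. The remaining assertions follow from Theorem 1. ∎

### A.4 Proof of Corollary 4

We have $V^{-1}A_iV=B+b\,c_i'V$. By (4), $\bar\Lambda\preceq\Lambda+\gamma\rho\,|b|\mathbf 1'$. Together with (19), this gives
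$$\bar\Lambda\mathbf 1\prec-(1-\kappa_n\rho)|b|\preceq0 .$$
By Lemma 1, $\bar\Lambda$ is Hurwitz and $\bar p\preceq(1-\kappa_n\rho)^{-1}\bar w\,\mathbf 1$. Theorem 1 and (4) complete the proof. ∎

### A.5 Proof of Theorem 5

Let $V$ be admissible and put $\xi=(\mathbf i\omega I-B)^{-1}b$. Then
$$a_j|\xi_j|\le|\mathbf i\omega-B_{jj}|\,|\xi_j|\le\sum_{k\ne j}|B_{jk}||\xi_k|+|b_j|.$$
Thus $-\Lambda|\xi|\preceq|b|$. Applying Lemma 1 and substituting the result into the right side, we obtain
$$|\xi|\preceq p,\qquad |\mathbf i\omega-B_{jj}|\,|\xi_j|\le a_jp_j. \tag{20}$$

(a) Let $m=\lceil n/2\rceil$ and $L>0$. Take a real realization of order $2m-1$ of
$$T_c(s)=\sum_{|k|<m}\frac{1-|k|/m}{s+1-\mathbf ikL}.$$
If $n$ is even, append a decoupled state with eigenvalue $-1$. The impulse response is $e^{-t}$ times a Fejér kernel, and is therefore nonnegative. Hence, as $L\to\infty$,
$$q(c)=T_c(0)\to1,\qquad \sum_{|k|<m}|T_c(\mathbf ikL)|\to m .$$

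For any admissible $V$, the numbers $a_j$ are positive and sum to $-\operatorname{tr}A=n$. For each $j$, at most one of the numbers $kL$ is at distance less than $L/2$ from $\operatorname{Im}B_{jj}$. By (20),
$$\sum_{|k|<m}|T_c(\mathbf ikL)|\le\sum_j|c'V_j|\,p_j\sum_{|k|<m}\frac{a_j}{|\mathbf ikL-B_{jj}|}\le\Big(1+\frac{2n^2}L\Big)\beta_V(c).$$
This estimate is uniform in $V$, and letting $L\to\infty$ proves (a).

(b) Here $\mu(c)=2$, so $q(c)\le4n$ by Lemma 1. If $B$ is triangular, then $B=-I+N$ with $N$ strictly triangular. Expanding (5) in powers of $(s+1)^{-1}$ gives $c'VN^{k-1}b=\binom nk(-2)^k$. Therefore
$$\beta_V(c)=\sum_{k=1}^n|c'V|\,|N|^{k-1}|b|\ge\sum_{k=1}^n\binom nk2^k=3^n-1 .$$

(c) Put $\zeta=(s+1)/(s-1)$, $M=4n\gamma$, and $y(s)=\zeta^n(sI-B)^{-1}b$. The function $y$ is holomorphic on $\mathbb H$. Inequality (3) gives $p\preceq\mathbf 1$, so $\|y(s)\|_\infty\le1$ by (20) and the maximum principle.

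Also $c'Vy=1-\zeta^n$, and (4) gives $\sum_j|c'V_j|\le M/2$. In particular, $M\ge2$. On the compact disc $D=\{|\zeta|^n\le1/M\}$ it follows that $\|y\|_\infty\ge1/M\ge|\zeta|^n$. The identity $(sI-B)y=\zeta^nb$ and (3) now give
$$|s-B_{jj}|\,|y_j(s)|\le\varepsilon a_j\|y(s)\|_\infty\qquad(s\in D,\ 1\le j\le n). \tag{21}$$

Fix $s_0\in D$ and choose $j$ with $|y_j(s_0)|=\|y(s_0)\|_\infty$. Then $|s_0-B_{jj}|\le\varepsilon a_j$, and hence $|\operatorname{Re}s_0|\ge0.9\,a_j$. Put $t=5\varepsilon\le1/2$, and consider the circle
$$\Sigma(s_0)=\{s:|s-s_0|=t|s+\bar s_0|\}.$$
Averages over this circle are taken uniformly in $\arg\frac{s-s_0}{s+\bar s_0}$. On the circle, $|s-B_{jj}|\ge3.5\,\varepsilon a_j$.

If $\Sigma(s_0)\subset D$, then (21) gives $\|y\|_\infty\ge e|y_j|$ on it. Since $\log|y_j|$ is subharmonic, the average of $\Psi=\log\|y\|_\infty$ is then at least $\Psi(s_0)+1$.

Next let $Q=-\log(1-|\zeta|^2)$ and $\zeta_0=\zeta(s_0)$. The circle is parametrized by $\zeta=(\zeta_0+u)/(1+\bar\zeta_0u)$ with $|u|=t$, and
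$$1-|\zeta|^2=\frac{(1-|\zeta_0|^2)(1-t^2)}{|1+\bar\zeta_0u|^2}.$$
Hence $Q\le Q(s_0)+\log3$ on the circle. The average of $Q$ equals $Q(s_0)+\tau$, where $\tau=-\log(1-t^2)\le34\varepsilon^2$.

Now let $s_0$ maximize $\Psi-Q/(2\tau)$ over $D$. The two averaging statements show that $\Sigma(s_0)$ contains a point outside $D$. At that point $1-|\zeta|^2\le2n^{-1}\log M$, so
$$Q(s_0)\ge\log\frac n{6\log M}.$$
On the other hand, $Q(-1)=0$, $\Psi(-1)\ge-\log M$ and $\Psi(s_0)\le0$. Maximality therefore gives $Q(s_0)\le2\tau\log M$. Thus
$$68\,\varepsilon^2\log M\ge\log\frac n{6\log M}.$$
If $6\log M\le\sqrt n$, this yields $M\ge n^{1/(136\varepsilon^2)}$. Otherwise $M\ge e^{\sqrt n/6}$. ∎

## References

[1] E. Kofman, H. Haimovich and M. M. Seron. A systematic method to obtain ultimate bounds for perturbed systems. *Int. J. Control* 80, 2007.

[2] H. Haimovich and M. M. Seron. Componentwise ultimate bound and invariant set computation for switched linear systems. *Automatica* 46, 2010.

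[3] H. Haimovich and M. M. Seron. Bounds and invariant sets for a class of switching systems with delayed-state-dependent perturbations. arXiv preprint, February 2012.

[4] H.-O. Kreiss. Über die Stabilitätsdefinition für Differenzengleichungen die partielle Differentialgleichungen approximieren. *BIT* 2, 1962.

[5] Z. Sun, B. D. O. Anderson and W. Chen. A note on real similarity to a diagonal dominant matrix. arXiv:2302.11678.

[6] J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. arXiv:1906.11819.

[7] Sharp similarity bounds for transient peaks of matrix powers and exponentials. arXiv:2612.44172.

[8] J. Abedor, K. Nagpal and K. Poolla. A linear matrix inequality approach to peak-to-peak gain minimization. *Int. J. Robust Nonlinear Control* 6, 1996.

[9] S. R. Venkatesh and M. A. Dahleh. Does star norm capture $\ell_1$ norm? *Proc. American Control Conference*, 1995.

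[10] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[11] K. Zhou, J. C. Doyle and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

[12] P. P. Khargonekar, I. R. Petersen and K. Zhou. Robust stabilization of uncertain linear systems: quadratic stabilizability and $H^\infty$ control theory. *IEEE Trans. Automat. Control* 35, 1990.

[13] E. Witten. Some exact multipseudoparticle solutions of classical Yang–Mills theory. *Phys. Rev. Lett.* 38, 1977.

[14] C. H. Taubes. Arbitrary $N$-vortex solutions to the first order Ginzburg–Landau equations. *Comm. Math. Phys.* 72, 1980.

[15] L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.* 113, 1965.

[16] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.

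[17] S. K. Donaldson. Symplectic submanifolds and almost-complex geometry. *J. Differential Geom.* 44, 1996.

[18] C. Brouder, G. Panati, M. Calandra, C. Mourougane and N. Marzari. Exponential localization of Wannier functions in insulators. *Phys. Rev. Lett.* 98, 2007.
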